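\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}

\title{The Limits of Synthetic Blips:\\ Identification under Every Adaptive Follow-Up Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic blips identify unit-specific effects of treatment sequences from donors whose treatments are exogenous up to some period and adaptive afterwards. No rank condition on the follow-up policy is needed. We determine how far such a guarantee extends when a terminal outcome is linear in known features of the treatment sequence and in $k$ latent unit factors. If $k\ge2$ and each donor set is only assumed to span the factors, a counterfactual is identified under every follow-up policy if and only if a generalized blip recursion reaches it. Designs beyond the recursion can succeed if the donor matrices have bounded condition number. For unrestricted rank, a semidefinite program gives the exact threshold on that number: under standard regularity conditions, uniformly consistent estimation is possible below the threshold and impossible at or above it. For models with interactions inside windows, we find the exact number of donor sets that must stay non-adaptive through each period. In the additive case, only the original synthetic blips design attains all these bounds. With a single factor the recursion is incomplete, and deciding identification is coNP-complete.
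\end{abstract}

\section{Introduction}\label{sec:intro}

Programs that treat the same units repeatedly often begin with a plan and then depart from it. A firm enters a support scheme on a preset date, for example, and its later support depends on shocks that the agency sees and the analyst does not. \citet{ahssy}, henceforth AHSSY, show that such units can still serve as donors for synthetic controls. They assume that treatment effects add up over periods and are linear in latent unit factors. They then group the donors by their first departure from control and recover one period's effect, or blip, at a time. With $A$ actions and $T$ periods, their \emph{synthetic blips} method uses about $AT$ donor sets in place of $A^T$.

An unusual feature of their theorem is that it has no relevance condition. Membership of a donor set acts as an instrument for the endogenous later treatments, so one would expect a rank condition on the law of those treatments given the latent factors. AHSSY need only that each donor set spans the factors. This raises the question of which other models and donor sets give a guarantee of the same kind, and whether any of them uses fewer or more adaptive donors.

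We answer this question for a terminal outcome that is linear in known features of the treatment sequence and in $k$ latent factors. Our main result is that the blip recursion, suitably generalized, is \emph{complete}. If $k\ge2$ and the recursion does not reach a counterfactual, then there are spanning donor sets and a follow-up policy under which no method identifies it (Theorem~\ref{thm:complete}).

To go further, one must assume more. We study a bound $\kappa$ on the condition number of the donor matrices, which AHSSY impose only for estimation. This bound has identifying power. For unrestricted rank, each design has an exact threshold $\kappa^*$, which is infinite precisely when the recursion reaches every counterfactual (Theorem~\ref{thm:sdp}). In a four-period instance of the additive model, $\kappa^*=1+\sqrt2$. Below the threshold we give a uniformly consistent estimator that never estimates the policy (Theorem~\ref{thm:est}).

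We also prove lower bounds on what donors must provide. For interactions within windows of $h$ periods, we find the exact number of donor sets that must remain non-adaptive through each period. For $h=1$, AHSSY's design is the only one that attains all of these bounds (Theorem~\ref{thm:frontier}). When the outcome depends on total exposure to each action and $k\ge2$, the share of the horizon that can be left adaptive for all donors is of order $1/(\kappa\sqrt{\min\{A,k\}})$ (Theorem~\ref{thm:share}). Finally, the second factor is essential to completeness. With one factor, deciding identification is coNP-complete, even in the additive model (Theorem~\ref{thm:one}).

Two limits of scope apply throughout. First, the results concern guarantees that hold for all follow-up policies. A particular policy may identify more through a rank condition. Second, we do not link outcomes at different dates or bound the dimension of the latent action factors. Our lower bounds therefore apply to AHSSY's time-varying model and not to their time-invariant one.

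The rest of this section covers related work and notation. Section~\ref{sec:model} states the model, Section~\ref{sec:id} treats identification, and Section~\ref{sec:est} treats estimation. Section~\ref{sec:app} applies the results to designs with empty donor sets, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\subsection{Related Work}

\noindent{\bf Synthetic controls and dynamic treatments.}
AHSSY build on synthetic controls \citep{adh}, synthetic interventions \citep{si}, and structural nested mean models \citep{robins}. Their Theorem~V.1 is the closest result to ours. It proves sufficiency for one model and one design, and the sufficiency half of Theorem~\ref{thm:complete} is a direct extension of their argument. Their Remark~3 proposes the window model and states the upper bound $A^hT$. Recursive identification of dynamic effects also appears under regression discontinuity \citep{cfr}, parallel trends \citep{shahn}, and a single randomized assignment \citep{angrist}. These papers give sufficient conditions. \citet{zhao} study two-stage least squares with treatment--covariate interactions, taking the rank condition as given. Completeness theorems are known for causal graphs \citep{shpitser}, but we know of none for donor designs. In offline reinforcement learning, \citet{wang} show that well-conditioned feature covariances do not prevent errors from growing by a factor of order the square root of the dimension. Theorem~\ref{thm:share} shows a similar effect on identification.

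\noindent{\bf Robust nonsingularity.}
A zero pattern forces a square real matrix to be nonsingular only if it can be permuted to triangular form \citep{hs}. The corresponding questions for rectangular sign patterns and for interval matrices are computationally hard \citep{klm,pr}. Theorems~\ref{thm:complete} and~\ref{thm:one} are analogues of these two facts. Here both occur for the same donor designs, and the number of latent factors decides which applies. Theorem~\ref{thm:sdp} uses the rank-one decomposition of \citet{sz}. That a semidefinite relaxation can become exact when scalars are replaced by vectors is familiar from robust control \citep{mt}. Table~\ref{tab:regimes} summarizes the three regimes.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{4.9cm}p{4.3cm}p{5.3cm}@{}}
\toprule
Donor Factors & Exact Criterion & Donor Sets in a Minimal\newline Identifying Design\\
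\midrule
Spanning, $k\ge2$ & Blip recursion & Exactly $r$\\
Condition number $\le\kappa$, all ranks & Semidefinite program & At most $r(r+1)/2$\\
One factor & Sign condition\newline (coNP-complete) & Can exceed $2^{T/6}$ with $r=T+1$\\
\bottomrule
\end{tabular}
\caption{Identification under Every Follow-Up Policy in a Model with $r$ Features}
\label{tab:regimes}
\end{table}

\subsection{Setting and Notation}

\noindent{\bf Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. The standard basis vectors are $\e_i$.

\noindent{\bf Setup.}
The actions are $\Ac=\{0,\dots,A-1\}$, where $A\ge2$ and $0$ denotes control. Unit $n$ has a terminal potential outcome $Y_n^{(\bar d)}$ for each $\bar d\in\Ac^T$. We observe its treatments $\bar D_n$, its outcome $Y_n=Y_n^{(\bar D_n)}$, and covariates $X_n\in\R^p$.

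\section{Latent Factor Model and Donor Designs}\label{sec:model}

Fix a known feature map $\phi:\Ac^T\to\R^r$ whose values span $\R^r$.

\begin{assumption}[Factor model]\label{as:model}
There are unit factors $u_n\in\R^k$, a matrix $\Theta\in\R^{r\times k}$, and a matrix $U\in\R^{p\times k}$ with orthonormal columns such that
\[
Y_n^{(\bar d)}=\phi(\bar d)^\top\Theta u_n+\varepsilon_n^{(\bar d)},\qquad X_n=\sqrt p\,Uu_n+\nu_n .
\]
The errors have mean zero given these latent quantities.
\end{assumption}

The \emph{additive model} has the features $1$ and $\one\{d_t=a\}$ for $t\le T$ and $a\ne0$. It describes the terminal outcome in AHSSY's time-varying model. From now on, we condition on the latent quantities and on donor membership.

\begin{assumption}[Donors]\label{as:donors}
There are known disjoint donor sets $\Ic_1,\dots,\Ic_G$ and known nonempty supports $C_1,\dots,C_G\subseteq\Ac^T$ such that, for every $g$:
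(i) each $j\in\Ic_g$ has $\bar D_j\in C_g$ and $\E[\varepsilon_j^{(\bar D_j)}]=0$; and
(ii) $\Sigma_g=|\Ic_g|^{-1}\sum_{j\in\Ic_g}u_ju_j^\top$ is nonsingular.
\end{assumption}

The law of $\bar D_j$ on $C_g$ may differ across donors, and $\bar D_j$ may be correlated with the errors. We call $(C_1,\dots,C_G)$ a \emph{design}. In a \emph{prefix design}, each $C_g$ consists of all sequences that start with a given prefix. A donor whose prefix has length $t\ge1$ is non-adaptive through period $t$ and free afterwards.

AHSSY use the \emph{first-switch design}. Its prefixes are the all-control sequence of length $T$ and every $(0,\dots,0,a)$ with $a\ne0$. Their exogeneity conditions imply (i), as shown in their Supplemental Appendix~D.4, and (ii) is their well-supported factors condition.

For $\kappa\in[1,\infty]$, let $\Pc(k,\kappa)$ be the class of populations of any size that have $k$ factors, obey Assumptions~\ref{as:model} and~\ref{as:donors}, and satisfy
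\[
\lambda_{\max}(\Sigma_g)\le\kappa^2\lambda_{\min}(\Sigma_g)\quad\text{for all }g .
\]
Thus $\kappa$ bounds the condition number of each donor set's expected covariate matrix, as in AHSSY's Assumption~V.9. The class $\Pc(k,\infty)$ imposes spanning alone.

\paragraph{Target causal parameter.}
For $\tau\in\R^r$, let $\gamma_n(\tau)=\tau^\top\Theta u_n$. The choice $\tau=\phi(\bar d)$ gives a mean counterfactual outcome, and differences of such vectors give blips.

\begin{definition}\label{def:id}
The vector $\tau$ is \emph{identified} on a class if any two populations in it with the same unit factors, donor sets, and law of the data have the same $\gamma_n(\tau)$ for all $n$. A design is \emph{identifying} if every $\tau$ is identified.
\end{definition}

Like AHSSY's identification theorem, this definition treats the linear relations among unit factors as known. Section~\ref{sec:est} estimates them.

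\subsection{The Obstruction to Identification}

For each donor set, let
\[
Z_g=\Big\{\theta\in\R^r:\ \min_{\bar d\in C_g}\phi(\bar d)^\top\theta\le0\le\max_{\bar d\in C_g}\phi(\bar d)^\top\theta\Big\}.
\]
These are the changes in a donor's coefficients that some follow-up policy averages to zero. The set $Z_g$ is closed under multiplication by real scalars. Given the factors, call $H\in\R^{r\times k}$ a \emph{null direction} if $Hu_j\in Z_g$ for all $g$ and all $j\in\Ic_g$.

\begin{lemma}\label{lem:null}
The vector $\tau$ fails to be identified on $\Pc(k,\kappa)$ if and only if some choice of factors allowed in that class has a null direction $H$ with $\tau^\top H\ne0$. A failure persists when $k$ or $\kappa$ is increased.
\end{lemma}

In the counterexamples behind the lemma, units are independent and errors do not depend on the action sequence. The only confounding comes from a hidden shock that moves both the follow-up treatments and the terminal outcome.

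For $k=1$, the lemma says that a design is identifying exactly when
\begin{equation}\label{eq:sign}
\textstyle\bigcap_g Z_g=\{0\}.
\end{equation}
Condition \eqref{eq:sign} is therefore necessary on every class $\Pc(k,\kappa)$.

\section{Identification: The Recursion and Beyond}\label{sec:id}

\subsection{Completeness of the Blip Recursion}

Let $W\subseteq\R^r$ be a subspace of vectors that are already identified. Call donor set $g$ \emph{usable} at $W$ if there are $v\notin W$ and $\rho:C_g\to(0,\infty)$ such that
\begin{equation}\label{eq:usable}
\phi(\bar d)-\rho(\bar d)\,v\in W\qquad\text{for all }\bar d\in C_g .
\end{equation}
In words, once the known effects are removed, every sequence in $C_g$ involves the same single new blip with the same sign. The \emph{blip recursion} starts from $W=\{0\}$ and replaces $W$ by $W+\R v$ as long as some donor set is usable. It stops after at most $r$ steps, at a space $W_*$. Define $W_*^+$ in the same way, but allow any $\rho\ge0$ that is not identically zero.

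An example shows what happens when the recursion stalls.

\begin{example}\label{ex:four}
Take the additive model with $A=2$ and $T=4$, so that $\phi(\bar d)^\top\theta=\theta_0+\sum_t\theta_td_t$. Use the five prefixes
\[
0000,\qquad1001,\qquad0101,\qquad001,\qquad11 .
\]
The recursion uses the first three and stops. The changes in coefficients that these three cannot detect have $\theta_0=0$ and $(\theta_1,\dots,\theta_4)=(z,z,x,-z)$. On the last two supports such a change takes the values $\{x,x-z\}$ and $\{z,2z,z+x,2z+x\}$. It lies in the corresponding sets $Z_g$ exactly when
\begin{equation}\label{eq:ex}
x(x-z)\le0\qquad\text{and}\qquad z(z+x)\le0,
\end{equation}
respectively. With one factor, all donors share $(z,x)$ up to scale. Adding the inequalities gives $x=z=0$, so the design is identifying.

With two factors, let $(z,x)$ be the unit's own factor. Put donors with $0<x<z$ in the fourth set and donors with $x<-z<0$ in the fifth. Both sets can span $\R^2$, so identification fails.
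\end{example}

The failure with two factors is general.

\begin{theorem}[Completeness]\label{thm:complete}
Fix any feature map, any design, and any $k\ge2$.

\noindent(i) A vector $\tau$ is identified on $\Pc(k,\infty)$ if and only if $\tau\in W_*$.

\noindent(ii) Consider the subclass in which every donor in $\Ic_g$ gives positive probability to every sequence in $C_g$. There, $\tau$ is identified if and only if $\tau\in W_*^+$.

\noindent The ``if'' statements also hold for $k=1$. At each step, writing $u_n=\sum_{j\in\Ic_g}\beta_j^nu_j$,
\begin{align}
\gamma_j(v)&=\frac{\E\big[Y_j-\gamma_j\big(\phi(\bar D_j)-\rho(\bar D_j)v\big)\big]}{\E[\rho(\bar D_j)]}\qquad(j\in\Ic_g),\label{eq:obs}\\
\gamma_n(v)&=\sum_{j\in\Ic_g}\beta_j^n\,\gamma_j(v).\label{eq:syn}
\end{align}
\end{theorem}

\noindent{\bf Interpretation.}
In the first-switch design with $\rho=1$, equations \eqref{eq:obs} and \eqref{eq:syn} are AHSSY's observed and synthetic blips. The theorem says that no other use of the data, such as solving several moment equations jointly or using higher moments, enlarges the guarantee. It also shows that $W_*$ does not depend on the order of the steps.

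Part (ii) separates the failure from a lack of positivity. If treatments were unconfounded given the factors, positivity would identify every sequence in $\bigcup_gC_g$. A failure at such a sequence is therefore due to adaptivity.

\subsection{Balanced Donors: An Exact Threshold}

The counterexamples in Theorem~\ref{thm:complete} may place donor factors in narrow cones, which a bound on $\kappa$ can rule out. For finite $\kappa$, consider the following constraints on $r\times r$ matrices $Q\succeq0$ and $Q_{g,\bar a,\bar b}\succeq0$, where $g\le G$ and $\bar a,\bar b\in C_g$:
\begin{equation}\label{eq:sdp}
\phi(\bar a)^\top Q_{g,\bar a,\bar b}\,\phi(\bar b)\le0,\qquad
Q\preceq\sum_{\bar a,\bar b\in C_g}Q_{g,\bar a,\bar b}\preceq\kappa^2Q .
\end{equation}
For fixed $\kappa$, this is a semidefinite feasibility problem of size polynomial in $r$ and $\sum_g|C_g|$. Let $\kappa^*$ be the least $\kappa\ge1$ for which it has a solution with $\tr Q=1$, and let $\kappa^*=\infty$ if there is none.

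\begin{theorem}[Balance threshold]\label{thm:sdp}
Fix any feature map, any design, and $1\le\kappa<\infty$.

\noindent(i) A vector $\tau$ is identified on $\Pc(k,\kappa)$ for all $k$ if and only if $Q\tau=0$ for every solution of \eqref{eq:sdp}.

\noindent(ii) If $\kappa<\kappa^*$, the design is identifying on $\Pc(k,\kappa)$ for all $k$, and so is a subdesign with at most $r(r+1)/2$ donor sets. If $\kappa\ge\kappa^*$, it is not identifying for any $k\ge r$.

\noindent(iii) $\kappa^*=\infty$ if and only if $W_*=\R^r$.
\end{theorem}

In Example~\ref{ex:four}, $\kappa^*=1+\sqrt2$ (Appendix~\ref{app:sdp}). If the condition numbers are below this value, the five donor sets identify all sixteen counterfactuals at any rank, although the recursion stalls.

\subsection{Discussion: Donor Complexity and Adaptivity}

\noindent{\bf How many donor sets must be non-adaptive, and for how long.}
For $1\le h\le T$, the \emph{window model} takes as features a basis for the sums of functions of $h$ consecutive actions. It is additive when $h=1$ and unrestricted when $h=T$. Put
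\[
r_t=A^h+(A-1)A^{h-1}\big(T-\max\{t,h\}\big).
\]

\begin{theorem}[Adaptivity frontier]\label{thm:frontier}
Consider the window model on $\Pc(k,\kappa)$, for any $k\ge1$ and $\kappa\in[1,\infty]$.

\noindent(i) For each $t\le T$, every identifying prefix design has at least $r_t$ donor sets whose prefix has length at least $t$.

\noindent(ii) One identifying design attains all $T$ bounds. Its prefixes are $(0^{T-h},\bar a)$ for $\bar a\in\Ac^h$, together with $(0^{s-1},\bar a)$ for $1\le s\le T-h$ and $\bar a\in\Ac^h$ with $a_1\ne0$.

\noindent(iii) If $h=1$, every identifying prefix design that attains all $T$ bounds is the first-switch design, up to the choice of control action in each period.
\end{theorem}

The counts $A^T$ and $AT$ in AHSSY's Table~1 thus have the right order for prefix designs, as does their count $A^hT$ when $h\le T/2$. Interactions also cost adaptivity. The proof shows that every pattern of $h$ consecutive actions must occur, at every position, inside some donor's non-adaptive prefix.

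\medskip\noindent{\bf How much of the horizon can be adaptive.}
In the window model, some donors must be non-adaptive to the end. Smaller models avoid this. In the \emph{exposure model}, $\phi(\bar d)=\sum_t\omega_t\e_{d_t}\in\R^A$ for known weights $\omega_t>0$. The terminal outcome then depends on the weighted time spent under each action. Fix $1\le L<T$, and call a prefix design an \emph{$L$-design} if all its prefixes have length at most $L$. Let
\[
\eta=\sum_{t>L}\omega_t\Big/\sum_{t\le L}\omega_t
\]
be the ratio of adaptive to planned exposure.

\begin{theorem}[Adaptivity against imbalance]\label{thm:share}
Consider the exposure model on $\Pc(k,\kappa)$ with $k\ge2$ and $\kappa<\infty$. Let $m=\min\{A,k\}$.

\noindent(i) If $\eta\kappa\sqrt m<1$, the $A$ constant prefixes of length $L$ form an identifying design.

\noindent(ii) If $\eta\kappa\sqrt m\ge9$, no $L$-design is identifying.

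\noindent(iii) If $A=2$, an identifying $L$-design exists if and only if $\eta<2\kappa/(1+\kappa^2)$.

\noindent By contrast, for $k=1$ and any $A$, one exists if and only if $\eta<1$.
\end{theorem}

With one factor, almost half of the exposure can be adaptive. With many factors and actions, the permissible share tends to zero even when every donor set has condition number one. Using all $A^L$ prefixes improves it by at most a constant factor. The constant in (iii) is the one in Wielandt's inequality, which bounds how much a matrix with a given condition number can shrink a right angle \citep[Section~7.4]{hj}.

\medskip\noindent{\bf One factor against two.}
For $k\ge2$, an identifying design on $\Pc(k,\infty)$ contains an identifying subdesign of $r$ sets, namely those that the recursion uses. No such short explanation need exist for $k=1$.

\begin{theorem}[One factor]\label{thm:one}
Consider the additive model with $A=2$ and prefix designs given as lists of prefixes.

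\noindent(i) Deciding whether a design is identifying on $\Pc(k,\infty)$ takes polynomial time for $k\ge2$ and is coNP-complete for $k=1$.

\noindent(ii) If $T$ is a multiple of $6$, some design is identifying for $k=1$ although each of its identifying subdesigns has more than $2^{T/6}$ donor sets.
\end{theorem}

\section{Estimation Below the Threshold}\label{sec:est}

\subsection{The Algorithm}

When the recursion stalls, the blips must be estimated jointly. We use a minimax moment criterion in the spirit of \citet{dikkala}, with instruments built from the supports and the estimated factors. Let $s_g(\theta)$ be the point nearest to zero in the interval $[\min_{C_g}\phi^\top\theta,\max_{C_g}\phi^\top\theta]$. It vanishes exactly on $Z_g$, and
\begin{equation}\label{eq:relevant}
s_g(\theta)\,\phi(\bar d)^\top\theta\ge s_g(\theta)^2\qquad\text{for all }\bar d\in C_g .
\end{equation}
This inequality supplies relevance whichever sequences the donors follow. We take $k$ as known.

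\medskip\noindent{\bf Step 1: Estimate the factors.} Let $\hat U$ hold the top $k$ left singular vectors of $[X_j]_{j\in\Ic_1}$, and set $\hat u_n=\hat U^\top X_n/\sqrt p$.

\noindent{\bf Step 2: Estimate the coefficients.} Let $\hat\Theta$ minimize
\[
\hat L(\Theta')=\max_{\|H\|_F\le1}\ \sum_g\frac1{|\Ic_g|}\sum_{j\in\Ic_g}s_g(H\hat u_j)\big(Y_j-\phi(\bar D_j)^\top\Theta'\hat u_j\big).
\]
The minimum is attained, because $s_g$ is odd and so $\hat L$ is a seminorm of the residual vector.

\noindent{\bf Step 3: Estimate the counterfactuals.} Report $\phi(\bar d)^\top\hat\Theta\hat u_n$.

\subsection{Consistency}

\begin{assumption}[Regularity]\label{as:reg}
For constants $\lambda,B,\sigma>0$, we have $|u_n|\le1$, $\Sigma_g\succeq\lambda I$, and $\|\Theta\|_F\le B$. The realized errors $\varepsilon_j^{(\bar D_j)}$ are independent across donors. The entries of all the $\nu_n$ are independent and have mean zero. Each of these variables has sub-Gaussian norm at most $\sigma$.
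\end{assumption}

\begin{theorem}\label{thm:est}
Fix $\phi$, the design, $k$, and $\kappa<\infty$. Let $M=\min_g|\Ic_g|$.

\noindent(i) Suppose $\kappa<\kappa^*$, and fix $\lambda,B,\sigma$. As $M,p\to\infty$, for any given unit $n$,
\[
\max_{\bar d}\big|\phi(\bar d)^\top\hat\Theta\hat u_n-\phi(\bar d)^\top\Theta u_n\big|=O_p\big(M^{-1/2}+p^{-1/2}\big),
\]
uniformly over populations in $\Pc(k,\kappa)$ that satisfy Assumption~\ref{as:reg}.

\noindent(ii) Suppose $\kappa\ge\kappa^*$ and $k\ge r$. There are $\lambda,B,\sigma,c>0$, a unit, and a sequence with the following property. For arbitrarily large $M$ and $p$, every estimator of that mean counterfactual errs by at least $c$ with probability at least $1/2$ in some such population.
\end{theorem}

The constants in (i) depend on the design, and we do not track their growth in $T$. The inner problem in Step~2 is not concave, and we make no claim about its computational cost.

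\section{Application: Empty Donor Sets}\label{sec:app}

In practice, some first switches never occur. The corresponding blips have no donor set, and Theorem~\ref{thm:complete} says what else is lost.

\begin{corollary}\label{cor:empty}
Consider the additive model on $\Pc(k,\infty)$ with $k\ge2$. Delete some treated donor sets from the first-switch design, and let $t_0$ be the latest period with a deleted set. Then no blip from a period before $t_0$ is identified, even under the positivity condition of Theorem~\ref{thm:complete}(ii). If instead the remaining supports exclude every deleted action in its period, all blips with a remaining donor set are identified.
\end{corollary}

In AHSSY's study of Korean export support, no firm switches directly from control to joint insurance and loans in period 4 or 5. Consider the effect of period-4 insurance on the period-5 outcome. It is identified if that blip's donors cannot move to joint support in period 5. If follow-up is unrestricted, their assumptions do not guarantee its identification. The treatment histories show whether such moves occur. We do not have those histories and make no claim about the reported estimates.

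\section{Conclusion}\label{sec:conc}

With two or more latent factors and donors that are only assumed to span them, the blip recursion finds every linear counterfactual that is identified under all follow-up policies. Balanced donors allow more, up to a computable threshold. Three questions remain open: a completeness theorem for models that link outcomes across dates, a general description of the threshold at a fixed rank $2\le k<r$, and a computationally efficient estimator below the threshold.

\begin{thebibliography}{99}\small
\bibitem[Abadie et al.(2010)]{adh} Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \emph{Journal of the American Statistical Association}, 105:493--505.
\bibitem[Agarwal et al.(2026)]{ahssy} Agarwal, A., Han, S., Saha, D., Syrgkanis, V., and Yoon, H. (2026). Synthetic blips: Generalizing synthetic controls for dynamic treatment effects. arXiv:2210.11003, version of September 10, 2026.
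\bibitem[Agarwal et al.(2020)]{si} Agarwal, A., Shah, D., and Shen, D. (2020). Synthetic interventions. arXiv:2006.07691.
\bibitem[Angrist et al.(2025)]{angrist} Angrist, J., Ferman, B., Gao, C., Hull, P., Tecchio, O., and Yeh, R. (2025). Instrumental variables with time-varying exposure. arXiv:2501.01623.
\bibitem[Cellini et al.(2010)]{cfr} Cellini, S., Ferreira, F., and Rothstein, J. (2010). The value of school facility investments. \emph{Quarterly Journal of Economics}, 125:215--261.
\bibitem[Dikkala et al.(2020)]{dikkala} Dikkala, N., Lewis, G., Mackey, L., and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. \emph{NeurIPS}.
\bibitem[Garey and Johnson(1979)]{gj} Garey, M. and Johnson, D. (1979). \emph{Computers and Intractability}. Freeman.
\bibitem[Hershkowitz and Schneider(1993)]{hs} Hershkowitz, D. and Schneider, H. (1993). Ranks of zero patterns and sign patterns. \emph{Linear and Multilinear Algebra}, 34:3--19.
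\bibitem[Horn and Johnson(2013)]{hj} Horn, R. and Johnson, C. (2013). \emph{Matrix Analysis}, 2nd edition. Cambridge University Press.
\bibitem[Klee et al.(1984)]{klm} Klee, V., Ladner, R., and Manber, R. (1984). Signsolvability revisited. \emph{Linear Algebra and its Applications}, 59:131--157.
\bibitem[Megretski and Treil(1993)]{mt} Megretski, A. and Treil, S. (1993). Power distribution inequalities in optimization and robustness of uncertain systems. \emph{Journal of Mathematical Systems, Estimation, and Control}, 3:301--319.
\bibitem[Poljak and Rohn(1993)]{pr} Poljak, S. and Rohn, J. (1993). Checking robust nonsingularity is NP-hard. \emph{Mathematics of Control, Signals, and Systems}, 6:1--9.
\bibitem[Robins(1994)]{robins} Robins, J. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Communications in Statistics: Theory and Methods}, 23:2379--2412.
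\bibitem[Shahn et al.(2022)]{shahn} Shahn, Z., Dukes, O., Shamsunder, M., Richardson, D., Tchetgen Tchetgen, E., and Robins, J. (2022). Structural nested mean models under parallel trends assumptions. arXiv:2204.10291.
\bibitem[Shpitser and Pearl(2006)]{shpitser} Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. \emph{AAAI}.
\bibitem[Sturm and Zhang(2003)]{sz} Sturm, J. and Zhang, S. (2003). On cones of nonnegative quadratic functions. \emph{Mathematics of Operations Research}, 28:246--267.
\bibitem[Vershynin(2018)]{versh} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wang et al.(2020)]{wang} Wang, R., Foster, D., and Kakade, S. (2020). What are the statistical limits of offline RL with linear function approximation? arXiv:2010.11895.
\bibitem[Zhao et al.(2025)]{zhao} Zhao, A., Ding, P., and Li, F. (2025). Two-stage least squares with treatment-covariate interactions for treatment effect heterogeneity. arXiv:2502.00251.
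\end{thebibliography}

\appendix

\section{Proofs for Identification}

\subsection{Proof of Lemma~\ref{lem:null}}

Suppose two populations have the same factors and law of the data, with coefficients $\Theta$ and $\Theta'$. Put $H=\Theta-\Theta'$. Assumption~\ref{as:donors}(i) gives $\E[\phi(\bar D_j)^\top Hu_j]=0$ for each donor, so $H$ is a null direction. If the targets differ, then $\tau^\top H\ne0$.

Conversely, let $H$ be a null direction with $\tau^\top H\ne0$, and let the population consist of the donors. For $j\in\Ic_g$, choose a law $\pi_j$ on $C_g$ under which $\phi^\top Hu_j$ has mean zero. Draw hidden shocks $S_j\sim\pi_j$ and standard Gaussian $\tilde\varepsilon_j$ and $\nu_j$, all independently. In period $t$, the policy plays the $t$th entry of $S_j$. Using the same $U$, define two populations by
\[
\Theta=H,\quad\varepsilon_j^{(\bar d)}=\tilde\varepsilon_j
\qquad\text{and}\qquad
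\Theta'=0,\quad\varepsilon_j^{(\bar d)}=\phi(S_j)^\top Hu_j+\tilde\varepsilon_j .
\]
All errors have mean zero and do not depend on $\bar d$, so Assumptions~\ref{as:model} and~\ref{as:donors} hold. In both populations, $\bar D_j=S_j$ and $Y_j=\phi(S_j)^\top Hu_j+\tilde\varepsilon_j$. The data therefore coincide. The factors span $\R^k$, so $\tau^\top Hu_j\ne0$ for some $j$, and the targets differ.

Increasing $\kappa$ enlarges the class. To increase $k$, pad $H$ and the factors with zeros. For each new coordinate $i$, add to $\Ic_g$ a donor with factor $c_g\e_i$, where $c_g^2$ is the least eigenvalue of the original $\sum_{j\in\Ic_g}u_ju_j^\top$. The condition numbers do not change, and $H$ is still a null direction. \qed

\medskip
For the additive model, these populations are instances of AHSSY's time-varying model. Take action factors $w_a=(\e_a,0)\in\R^{A+k}$. Let the unit factor $\psi_n^{T,t}$ list the $A$ possible contributions of period $t$, followed by $u_n$, and let earlier outcomes be independent Gaussian noise. Their blip exogeneity condition holds because the errors do not depend on actions. Their donor condition holds because each donor's prefix is deterministic. Rescaling gives their bounds on means, and replicating donors gives their leave-one-out conditions.

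\subsection{Proof of Theorem~\ref{thm:complete}}

\noindent{\bf 1. Sufficiency.}
Suppose $\gamma_n$ is identified on $W$ for all $n$, and let \eqref{eq:usable} hold. For $j\in\Ic_g$,
\[
\E[Y_j]=\E\big[\gamma_j(\phi(\bar D_j))\big]=\E[\rho(\bar D_j)]\,\gamma_j(v)+\E\big[\gamma_j\big(\phi(\bar D_j)-\rho(\bar D_j)v\big)\big].
\]
The last term is identified, and $\E[\rho(\bar D_j)]>0$ in both (i) and (ii). This gives \eqref{eq:obs}. The weights $\beta_j^n$ exist by Assumption~\ref{as:donors}(ii), and \eqref{eq:syn} follows by linearity. Induction over the steps completes this direction.

\noindent{\bf 2. Necessity in (i).}
Let $\tau\notin W_*$ and $V=W_*^\perp$, and let $\bar\phi$ be the orthogonal projection of $\phi$ onto $V$. The donor sets are of two types.

In the first type, $\bar\phi(C_g)$ lies on a line through zero. Write $\bar\phi=\rho v$ on $C_g$, with $0\ne v\in V$. The set is not usable with either $v$ or $-v$, so $\min\rho\le0\le\max\rho$. Hence $V\subseteq Z_g$.

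In the second type, there are $\bar a_g,\bar b_g\in C_g$ such that $\bar\phi(\bar a_g)$ and $\bar\phi(\bar b_g)$ are linearly independent. Then
\[
P_g(h_1,h_2)=\det\begin{pmatrix}\phi(\bar a_g)^\top h_1&\phi(\bar a_g)^\top h_2\\ \phi(\bar b_g)^\top h_1&\phi(\bar b_g)^\top h_2\end{pmatrix}
\]
is a nonzero polynomial on $V\times V$. So is $\tau^\top h_1$. Choose $(h_1,h_2)$ at which none of these finitely many polynomials vanishes, and put $H=[h_1,h_2,0,\dots,0]$.

For a set of the second type, the cone
\[
\{u\in\R^k:\ \phi(\bar a_g)^\top Hu>0>\phi(\bar b_g)^\top Hu\}
\]
is open, and it is nonempty because $P_g(h_1,h_2)\ne0$. It therefore contains a basis of $\R^k$, which we take as the factors of $\Ic_g$. For a set of the first type, take any basis. Then $H$ is a null direction with $\tau^\top H\ne0$, and Lemma~\ref{lem:null} applies.

\noindent{\bf 3. Necessity in (ii).}
Repeat the argument with $W_*^+$. For the first type, $\rho$ now either vanishes identically or takes both signs. So for every donor, $\phi^\top Hu_j$ either vanishes on $C_g$ or takes both signs there. In either case, some mixture of the uniform law on $C_g$ and a point mass has mean zero and gives the uniform law positive weight. Use this mixture as $\pi_j$. \qed

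\subsection{Proof of Theorem~\ref{thm:sdp}}\label{app:sdp}

We use the following form of the decomposition of \citet{sz}. If $P\succeq0$, $N$ is symmetric, and $\tr(NP)\le0$, then $P$ is a finite sum of matrices $\theta\theta^\top$ with $\theta^\top N\theta\le0$. To see this, write $P=RR^\top$ with $R$ square and $R^\top NR$ diagonal. Then take $\theta=2^{-r/2}R\varsigma$ for all $\varsigma\in\{\pm1\}^r$.

\noindent{\bf 1. Part (i).}
Let $H$ be a null direction for factors allowed in $\Pc(k,\kappa)$. Assign to each $j\in\Ic_g$ a pair $\bar a,\bar b\in C_g$ with $(\phi(\bar a)^\top Hu_j)(\phi(\bar b)^\top Hu_j)\le0$. Put
\[
Q=HH^\top,\qquad Q_{g,\bar a,\bar b}=\frac1{|\Ic_g|\,\lambda_{\min}(\Sigma_g)}\sum_{j\in\Ic_g\text{ assigned }(\bar a,\bar b)}Hu_ju_j^\top H^\top .
\]
The sum over pairs is $H\Sigma_gH^\top/\lambda_{\min}(\Sigma_g)$, so \eqref{eq:sdp} holds. Also, $Q\tau\ne0$ whenever $\tau^\top H\ne0$.

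Conversely, take a solution with $Q\tau\ne0$. Write $Q=HH^\top$, where $H$ has full column rank $k\le r$, and let $H^+$ be its pseudoinverse. Decompose each $Q_{g,\bar a,\bar b}$, taking $N$ to be the symmetric part of $\phi(\bar a)\phi(\bar b)^\top$. For each $g$, this gives finitely many $\theta_j\in Z_g$ with
\[
Q\preceq\sum_j\theta_j\theta_j^\top\preceq\kappa^2Q .
\]
The upper bound puts each $\theta_j$ in the range of $H$. Thus $u_j=H^+\theta_j$ satisfies $Hu_j=\theta_j$ and $I\preceq\sum_ju_ju_j^\top\preceq\kappa^2I$. With these factors, $H$ is a null direction. By Lemma~\ref{lem:null}, identification fails at rank $k$ and at every larger rank.

\noindent{\bf 2. Part (ii).}
Feasibility with $\tr Q=1$ is monotone in $\kappa$. The solutions range over a compact set when $\kappa$ is bounded, so a finite $\kappa^*$ is attained. The claims about the threshold now follow from Step~1.

For each $g$, the matrices $Q\succeq0$ of trace one for which the constraints of set $g$ can be met form a convex set. These sets lie in an affine space of dimension $r(r+1)/2-1$. If $\kappa<\kappa^*$, their intersection is empty. By Helly's theorem, at most $r(r+1)/2$ of them already have empty intersection.

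\noindent{\bf 3. Part (iii).}
Every population has finite condition numbers. Hence $\kappa^*=\infty$ if and only if the design is identifying on $\Pc(k,\infty)$ for all $k$. Now apply Theorem~\ref{thm:complete}. \qed

\begin{lemma}\label{lem:cones}
Let $\xi,\zeta$ be linear forms on $\R^r$, let $H\in\R^{r\times k}$, and let $K>\kappa$. Take factors allowed in $\Pc(k,\kappa)$. Suppose that $K|\xi(Hu_j)|\le|\zeta(Hu_j)|$ throughout one donor set and $K|\zeta(Hu_j)|\le|\xi(Hu_j)|$ throughout another. Then $\xi H=\zeta H=0$.
\end{lemma}
\begin{proof}
Square each inequality and average over its donor set. This gives $K|\xi H|\le\kappa|\zeta H|$ and $K|\zeta H|\le\kappa|\xi H|$, so both vectors vanish.
\end{proof}

\noindent{\bf The threshold in Example~\ref{ex:four}.}
The three full-length donor sets force the range of any null direction into the plane with coordinates $(z,x)$. Put $K=1+\sqrt2$, and use the coordinates $\xi=K(z+x-\sqrt2z)$ and $\zeta=z+x+\sqrt2z$. Expanding gives
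\[
K^2\xi^2-\zeta^2=(K^4-1)\,x(x-z),\qquad K^2\zeta^2-\xi^2=4\sqrt2K^2\,z(z+x).
\]
So \eqref{eq:ex} reads $K|\xi|\le|\zeta|$ and $K|\zeta|\le|\xi|$, and Lemma~\ref{lem:cones} gives $\kappa^*\ge K$. For equality, let $H$ send $u$ to the point with $(\xi,\zeta)=u$. Give the fourth set the factors $(\pm1,K)$, the fifth set $(K,\pm1)$, and the others an orthonormal basis.

\subsection{Proof of Corollary~\ref{cor:empty}}

Let $\e_{t,a}$ be the coordinate vector of the feature $\one\{d_t=a\}$. Working backward, the recursion obtains the baseline, all blips after $t_0$, and the blips at $t_0$ that have a donor set. Call their span $W$, and let $(t_0,a_0)$ be deleted. For $t<t_0$, the features on the support of a remaining set $(t,a)$ include both $\e_{t,a}$ and $\e_{t,a}+\e_{t_0,a_0}$ modulo $W$. These are linearly independent modulo $W$, so the set is not usable in either sense. Hence $W_*=W_*^+=W$, and Theorem~\ref{thm:complete} applies. If the deleted features vanish on all remaining supports, the backward order uses every remaining set. \qed

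\section{Proofs for Donor Complexity and Adaptivity}

\subsection{Proof of Theorem~\ref{thm:frontier}}

\noindent{\bf 1. Part (ii).}
Use the terminal features $\one\{(d_{T-h+1},\dots,d_T)=\bar a\}$, together with the features $\one\{(d_s,\dots,d_{s+h-1})=\bar a\}$ for $s\le T-h$ and $a_1\ne0$. These span the model. Indeed, a function $f(d_s,\dots,d_{s+h-1})$ with $s\le T-h$ differs from $f(0,d_{s+1},\dots,d_{s+h-1})$ by a combination of features that start at $s$, and the latter function can be moved to the next window.

At $(0^{T-h},\bar a)$, only the terminal feature $\bar a$ is nonzero. On the support of $(0^{s-1},\bar a)$, the feature $(s,\bar a)$ equals one, and all other features that start at or before $s$ vanish. So the recursion, run backward in $s$, obtains every coordinate. This triangular structure also shows that the features are linearly independent. The model therefore has dimension $A^h+(A-1)A^{h-1}(T-h)$. Counting the prefixes of length at least $t$ gives $r_t$.

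\noindent{\bf 2. Part (i).}
By \eqref{eq:sign}, no nonzero function in the model can have a zero in every support. It suffices to treat $t\ge h$.

For each $\bar a\in\Ac^h$, the indicator $\one\{(d_{t-h+1},\dots,d_t)=\bar a\}$ must equal one on some support. So some prefix of length at least $t$ displays $\bar a$ in these positions. Extend each prefix of length at least $t$ to one full sequence, and call these sequences \emph{marked}.

By Step~1, the window model on periods $t-h+1,\dots,T$ has dimension $r_t$. If fewer than $r_t$ sequences are marked, some nonzero $f$ in this submodel vanishes on all of them. Now take any shorter prefix and extend it to length $t-1$. It agrees with some marked sequence in positions $t-h+1,\dots,t-1$. Continuing along that sequence gives a zero of $f$. Thus $f$ has a zero in every support, a contradiction.

\noindent{\bf 3. Part (iii).}
Let $P_t$ be the set of distinct truncations to length $t$ of the prefixes of length at least $t$. By Step~2, each action is the last entry of some element of $P_t$. Suppose $|P_t|\le A$, which holds for $t=T$. Then $P_t=\{q^a:a\in\Ac\}$, where $q^a$ ends in $a$.

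Suppose that $q^a_s$ varies with $a$ for some $s<t$. Put $b=q_s^0$ and
\[
f(\bar d)=\one\{d_s=b\}-\one\{q_s^{d_t}=b\}.
\]
This function is additive and nonzero. It vanishes on the support of every prefix of length at least $t$. It also has a zero in every other support, because $d_t$ is free there and the second indicator takes both values. This is impossible, so all the $q^a$ share their first $t-1$ entries.

If $t\ge2$, exactly $A-1$ prefixes have length $t-1$, so $|P_{t-1}|\le A$ and the argument repeats. The design thus consists of one path together with all first departures from it. \qed

\subsection{Proof of Theorem~\ref{thm:share}}

Normalize $\sum_{t\le L}\omega_t=1$. A prefix of length $L$ defines a probability vector $q=\sum_{t\le L}\omega_t\e_{d_t}$. Its set $Z_g$ is
\[
Z(q)=\{\theta:\ q^\top\theta+\eta\min_a\theta_a\le0\le q^\top\theta+\eta\max_a\theta_a\}.
\]
Shortening a prefix enlarges $Z_g$. To defeat all $L$-designs, it therefore suffices to find one $H\ne0$ and, for each $q$, admissible factors with $Hu_j\in Z(q)$. By Lemma~\ref{lem:null}, we may do this at a rank smaller than $k$.

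\noindent{\bf 1. Part (i) and the case $k=1$.}
Let $H\ne0$ be a null direction for the constant prefixes. Scale it so that its longest row, $h_a^\top$, has length one. A donor with constant prefix $a$ satisfies
\[
(h_a^\top u_j)^2\le\eta^2\|Hu_j\|_\infty^2\le\eta^2\min\Big\{|u_j|^2,\ \sum_{b\in\Ac}(h_b^\top u_j)^2\Big\}.
\]
Averaging over that donor set gives $\lambda_{\min}(\Sigma_a)\le\eta^2m\,\lambda_{\max}(\Sigma_a)$. This proves (i). For $k=1$, it shows that $\eta<1$ is sufficient. If $\eta\ge1$, the vector $(-1,1,\dots,1)$ lies in every $Z(q)$, so identification fails at every rank.

\noindent{\bf 2. Part (iii).}
We may assume $\eta<1$. Write $\eta=\sin\vartheta$, $c=\cos\vartheta$, and $K=\cot(\vartheta/2)$, with $0<\vartheta<\pi/2$. Then $\eta=2K/(1+K^2)$, so the stated condition is $\kappa<K$.

After a change of basis, $\phi(\bar d)=(c,x)$ with $x=\sum_t\omega_t(2d_t-1)$. On the support of a prefix of length $L$, the extreme values of $x$ are $y\pm\eta$ for some $y\in[-1,1]$. The constant prefixes have $y=\pm1$. Their sets $Z_g$ are
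\[
\{\theta:\ c(\theta_1^2+\theta_2^2)\pm2\theta_1\theta_2\le0\}.
\]
Put $\xi=\theta_1+\theta_2$ and $\zeta=\theta_1-\theta_2$. Since $K^2=(1+c)/(1-c)$, these sets are $\{K|\xi|\le|\zeta|\}$ and $\{K|\zeta|\le|\xi|\}$. Lemma~\ref{lem:cones} gives identification when $\kappa<K$.

For general $y$, the angle between $(c,y-\eta)$ and $(c,y+\eta)$ has cotangent
\[
\frac{c^2+y^2-\eta^2}{2c\eta}\le\frac c\eta ,
\]
so the angle is at least $\vartheta$. The set $Z_g$ contains every vector orthogonal to a convex combination of these two vectors. It therefore contains two unit vectors at angle $\vartheta$. Take these as the factors, with $H=I_2$. Their second moment matrix has eigenvalues $\cos^2(\vartheta/2)$ and $\sin^2(\vartheta/2)$. So identification fails when $\kappa\ge K$.

\noindent{\bf 3. Part (ii).}
Giving all nonzero actions the same coefficient embeds the case $A=2$. Hence identification fails when $\eta\ge2/\kappa$. This covers $m\le20$, since $9/\sqrt{20}>2$.

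For $m\ge21$, put $\ell=\lfloor m/2\rfloor$ and $s=1/(\kappa\sqrt{\ell-1})$. Then $s\le1/3$. Also $\ell-1\ge m/4$, so $\eta\ge4s$. Define $H\in\R^{A\times\ell}$ by $Hu=(u,-u,0)$. With $w=H^\top q$, we have $|w|\le1$ and
\[
Hu\in Z(q)\iff|w^\top u|\le\eta\|u\|_\infty .
\]
Write $w=|w|\hat w$ for a unit vector $\hat w$, and let $P=I-\hat w\hat w^\top$. Set $s_i=0$ at one index that maximizes $|\hat w_i|$, and set $s_i=s$ elsewhere. Use the $2\ell$ factors
\[
u_{i,\pm}=P\e_i\pm s_i\hat w .
\]
Their outer products sum to $2(P+\kappa^{-2}\hat w\hat w^\top)$, so they are admissible. Moreover, $|w^\top u_{i,\pm}|\le s_i$. If $s_i\ne0$, then $\hat w_i^2\le1/2$, and the $i$th entry of $u_{i,\pm}$ is at least $1/2-s/\sqrt2\ge1/4$. Thus $Hu_{i,\pm}\in Z(q)$ in all cases. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

\noindent{\bf 1. Upper bounds.}
For $k\ge2$, run the recursion. On the support of a prefix of length $t$, the map $\phi$ is affine in the $T-t$ free actions. Project its constant term and its $T-t$ coefficient vectors onto $W^\perp$. The set is usable exactly when these projections span a line and the resulting affine function $\rho$ has a strict constant sign. The extremes of $\rho$ are found one coordinate at a time. We can always take $v=\phi(\bar d)$ for some $\bar d\in C_g$, so $W$ has a basis of $0$--$1$ vectors. The computation is therefore polynomial.

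For $k=1$, a failure of \eqref{eq:sign} is certified by pairs $\bar a_g,\bar b_g\in C_g$ for which the system $\phi(\bar a_g)^\top\theta\le0\le\phi(\bar b_g)^\top\theta$, $g\le G$, has a nonzero solution. Linear programming checks this, so the problem is in coNP.

\noindent{\bf 2. A base design.}
Let $T=6\ell$. Divide the periods into an initial block of length $2\ell$, followed by $2\ell$ consecutive pairs. A full-length prefix with ones on a set $S$ imposes $\theta_0+\sum_{t\in S}\theta_t=0$. Use $S=\emptyset$ and each pair. Also use $S=\{t,T\}$ for every $t$ that is in the initial block or is the first period of one of the last $\ell$ pairs. These equations say exactly that $\theta_0=0$ and
\[
(\theta_1,\dots,\theta_T)=(\underbrace{z,\dots,z}_{2\ell},\ x_1,-x_1,\dots,x_\ell,-x_\ell,\ \underbrace{z,-z,\dots,z,-z}_{2\ell}).
\]
For each $i$, add the prefix of length $T-2$ whose only one is at the period that carries $x_i$. It imposes $|x_i|\le|z|$. Finally, add the prefix consisting of $2\ell$ ones, which imposes $2\ell|z|\le\sum_i|x_i|+\ell|z|$. Up to scale, the nonzero elements of $\bigcap_gZ_g$ are now exactly those with $z=1$ and $x\in\{\pm1\}^\ell$.

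\noindent{\bf 3. Hardness.}
Given a list of three-element subsets of $\{1,\dots,\ell\}$, it is NP-complete to decide whether some $x\in\{\pm1\}^\ell$ has exactly one $+1$ in each subset \citep[problem LO4, without negations]{gj}. For each subset $\{i,i',i''\}$, add the full-length prefix that imposes $z+x_i+x_{i'}+x_{i''}=0$. Then \eqref{eq:sign} fails if and only if such an $x$ exists.

\noindent{\bf 4. Part (ii).}
Return to the base design. For each $\varsigma\in\{\pm1\}^\ell$, add the prefix of length $4\ell$ with ones in period $1$ and in the periods that carry $\varsigma_ix_i$. When $z=1$, it imposes $|1+\varsigma^\top x|\le\ell$. Among sign vectors, this excludes $x=\varsigma$ and nothing else. So the enlarged design is identifying, and every identifying subdesign contains all $2^\ell$ added prefixes. By Theorem~\ref{thm:frontier}(i), it also contains a full-length prefix. \qed

\section{Proof of Theorem~\ref{thm:est}}

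For vectors indexed by donors, write $\langle a,b\rangle_N=\sum_g|\Ic_g|^{-1}\sum_{j\in\Ic_g}a_jb_j$, with norm $\|\cdot\|_N$. Let $s(Hu)$ have entries $s_g(Hu_j)$, and let $\varepsilon$ be the vector of realized errors. Put $\Lambda=\max_{\bar d}|\phi(\bar d)|$ and $\alpha=M^{-1/2}+p^{-1/2}$. The function $s_g$ is the median of $0$ and the two endpoints of its interval. It is therefore odd, positively homogeneous, and $\Lambda$-Lipschitz.

\noindent{\bf 1. A uniform margin.}
We claim that there is $\mu>0$ such that $\|s(Hu)\|_N^2\ge\mu$ whenever $\|H\|_F=1$ and $I\preceq\Sigma_g\preceq\kappa^2I$ for all $g$.

Otherwise, take a sequence of such matrices and factors along which $\|s(Hu)\|_N\to0$. Let $\chi_g$ be the measure on the unit sphere of $\R^r$ that puts mass $|Hu_j|^2/|\Ic_g|$ at $Hu_j/|Hu_j|$, for each $j\in\Ic_g$ with $Hu_j\ne0$. With $Q=HH^\top$,
\[
Q\preceq\int\theta\theta^\top d\chi_g\preceq\kappa^2Q,\qquad\tr Q=1,\qquad\sum_g\int s_g^2\,d\chi_g=\|s(Hu)\|_N^2 .
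\]
The total masses are at most $\kappa^2$. Along a subsequence, $Q$ converges and each $\chi_g$ converges weakly. The limits satisfy the first two relations, and each limit measure is carried by $Z_g$. Split $Z_g$ into Borel pieces, on each of which one pair $\bar a,\bar b\in C_g$ has $(\phi(\bar a)^\top\theta)(\phi(\bar b)^\top\theta)\le0$. Integrating $\theta\theta^\top$ over the pieces solves \eqref{eq:sdp}. This contradicts $\kappa<\kappa^*$.

Under Assumption~\ref{as:reg}, rescaling the factors in each donor set now gives
\begin{equation}\label{eq:margin}
\|s(Hu)\|_N^2\ge\lambda\mu\qquad\text{whenever }\|H\|_F=1 .
\end{equation}

\noindent{\bf 2. The factor estimates.}
Let $E=[\nu_j]_{j\in\Ic_1}$. Its entries are independent, centered, and sub-Gaussian, so $\|E\|=O_p(\sqrt p+\sqrt{|\Ic_1|})$ \citep[Theorem~4.4.5]{versh}. The mean of $X=[X_j]_{j\in\Ic_1}$ has rank $k$, and its $k$th singular value is at least $\sqrt{\lambda p|\Ic_1|}$. With $\hat P=\hat U\hat U^\top$, Weyl's inequality gives $\|(I-\hat P)X\|\le\|E\|$. Therefore
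\[
\|(I-\hat P)U\|\le\frac{2\|E\|}{\sqrt{\lambda p|\Ic_1|}}=O_p(\alpha).
\]
If $O$ is the orthogonal polar factor of $\hat U^\top U$, then $\|\hat UO-U\|\le2\|(I-\hat P)U\|$. Replacing $(\hat U,\hat\Theta)$ by $(\hat UO,\hat\Theta O)$ preserves the minimizing property and the reported estimates. So we may assume $\|\hat U-U\|=O_p(\alpha)$. For every unit,
\[
|\hat u_n-u_n|\le\|\hat U-U\|\big(1+|\nu_n|/\sqrt p\big)+|U^\top\nu_n|/\sqrt p .
\]
We have $\E|\nu_n|^2=O(p)$ and $\E|U^\top\nu_n|^2=O(1)$. By Markov's inequality, $|\hat u_n-u_n|=O_p(\alpha)$, and also $\delta:=\|(|\hat u_j-u_j|)_j\|_N=O_p(\alpha)$.

\noindent{\bf 3. The criterion at the truth.}
The residuals at $\Theta$ are $R_j=\varepsilon_j+\phi(\bar D_j)^\top\Theta(u_j-\hat u_j)$. By the Cauchy--Schwarz inequality,
\[
\hat L(\Theta)\le\sup_{\|H\|_F\le1}\langle s(Hu),\varepsilon\rangle_N+\Lambda\delta\|\varepsilon\|_N+\Lambda^2B(\sqrt G+\delta)\delta .
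\]
The weights $s_g(Hu_j)$ are deterministic. The first term is thus the supremum of a centered process over the unit ball in dimension $rk$. The process vanishes at zero, and its increments have sub-Gaussian norm at most $C\sigma\Lambda\sqrt{G/M}\,\|H-H'\|_F$ for an absolute constant $C$. Dudley's entropy bound \citep[Theorem~8.1.3]{versh} shows that the expected supremum is $O(\sigma\Lambda\sqrt{Grk/M})$. Since $\|\varepsilon\|_N=O_p(1)$, we obtain $\hat L(\Theta)=O_p(\alpha)$.

\noindent{\bf 4. Part (i).}
Let $\Delta=\Theta-\hat\Theta$, which we may assume is nonzero, and let $H=\Delta/\|\Delta\|_F$. The residuals $\hat R$ at $\hat\Theta$ satisfy $\hat R_j-R_j=\phi(\bar D_j)^\top\Delta\hat u_j$. By \eqref{eq:relevant} and the oddness of $s_g$,
\[
\|\Delta\|_F\,\|s(H\hat u)\|_N^2\le\langle s(H\hat u),\hat R-R\rangle_N\le\hat L(\hat\Theta)+\hat L(\Theta)\le2\hat L(\Theta).
\]
By \eqref{eq:margin}, $\|s(H\hat u)\|_N\ge\sqrt{\lambda\mu}-\Lambda\delta$. This exceeds $\sqrt{\lambda\mu}/2$ with probability tending to one, so $\|\Delta\|_F=O_p(\alpha)$. The error in the theorem is at most $\Lambda(\|\Delta\|_F|\hat u_n|+B|\hat u_n-u_n|)$, which is $O_p(\alpha)$. All constants depend only on the quantities fixed in the statement.

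\noindent{\bf 5. Part (ii).}
Theorem~\ref{thm:sdp} and Lemma~\ref{lem:null} give admissible factors with a null direction $H\ne0$. Rescale the factors so that $|u_j|\le1$. Choose a donor $j$ and a sequence $\bar d$ with $2c:=|\phi(\bar d)^\top Hu_j|>0$. Replicating every donor equally often leaves each $\Sigma_g$ unchanged. The two populations in the proof of Lemma~\ref{lem:null} therefore satisfy Assumption~\ref{as:reg} with fixed constants, for arbitrarily large $M$ and all $p\ge k$. They have the same law of the data, and their targets are $2c$ apart. Any estimator misses one of the two targets by at least $c$ with probability at least $1/2$. \qed

\end{document}
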